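\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\CLS}{\mathsf{CLS}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Fractional Stooges:\\ Flipping the Friedkin--Johnsen Median with an $\ell_1$ Budget\\ Is $\ER$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker can sway an election in the Friedkin--Johnsen model by changing how strongly voters resist persuasion. Choosing the best $k$ voters to alter is NP-hard. Ristache, Spaeh, and Tsourakakis therefore relax the problem: they allow an $\ell_1$ budget on the resistances and replace the median opinion by Huber's estimator. Is the relaxed problem any easier?

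We show that deciding whether a given $\ell_1$ budget suffices is complete for the existential theory of the reals, $\ER$, whereas the discrete problem lies in $\NP$. The relaxation is thus strictly harder unless $\NP=\ER$. This holds for the median and for every fixed rational Huber constant $c<1/2$, on connected, undirected, unweighted graphs with rational innate opinions, all resistances equal to $1/2$, and threshold $1/2$. In the same setting, the set of cheapest attacks can reproduce any nonempty solution set of rational polynomial equations in a cube. In particular, the unique cheapest attack can require any prescribed algebraic resistance in $[1/2,1]$. Finally, on weighted undirected graphs with self-loops, even finding a stationary point of the Huber objective to exponential precision is $\CLS$-hard.
\end{abstract}

\section{Introduction}

An election is decided by the median voter. Ristache, Spaeh, and Tsourakakis~\cite{RST25} made this the objective of an attack on the Friedkin--Johnsen (FJ) model of opinion formation~\cite{FJ90}. Their attacker cannot change what people privately believe. It can only change their \emph{resistances}, that is, the weight that each person puts on their own belief as opposed to the opinions of their neighbors. A person whose resistance is changed is called a \emph{stooge}.

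They prove that the best choice of $k$ stooges is NP-hard to find or approximate, and they respond with a continuous formulation. The attacker now pays for the size of each change, the median is smoothed into Huber's M-estimator, and the resulting objective is optimized by projected gradient ascent. This method performs best on most of their real-world networks. Their hardness theorem, however, concerns only the discrete budget.

The distinction matters for anyone who wants to protect a network. A discrete attack can be exhibited by listing its stooges. A continuous attack is a vector of real numbers, and it is not clear that the cheapest one can be written down at all. We study the following question.

\begin{tcolorbox}
\begin{problem}[\textsc{Informal Statement -- The Price of Going Continuous}]
How hard is it to decide whether an $\ell_1$ budget on resistances suffices to flip an election, and how complicated can the cheapest attack be?
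\end{problem}
\end{tcolorbox}

\noindent Our contributions are as follows.

$\bullet$ We determine the exact complexity of the continuous problem. It is $\ER$-complete for the median and for every fixed rational Huber constant $c<1/2$ (Theorem~\ref{thm:main}). Hardness holds with the model parameters used in the experiments of~\cite{RST25}: unit weights, resistances $1/2$, and threshold $1/2$. Our graphs are connected and undirected, and the innate opinions are rational. At this threshold, $c<1/2$ is the whole range in which the Huber criterion differs from a criterion on the mean. The discrete problem, in contrast, is in $\NP$ (Proposition~\ref{prop:np}).

$\bullet$ We prove a universality theorem in the same setting. For every nonempty set $Z\subseteq[-1,1]^d$ defined by rational polynomial equations, there is a network in which the resistances of $d$ nodes, under the cheapest attacks, trace out an affine copy of $Z$ (Theorem~\ref{thm:universal}). The cheapest attack can therefore be unique and not expressible by radicals, or unique and rational but exponentially long.

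$\bullet$ We show that settling for a stationary point does not remove the difficulty at high precision. On weighted undirected graphs with self-loops, computing an $\varepsilon$-stationary point of the Huber objective, with $\varepsilon$ given in binary, is $\CLS$-hard for every fixed rational $c>0$ (Theorem~\ref{thm:cls}).

The mechanism behind the first two results comes from the election itself. A cheapest attack holds the marginal voters exactly at the threshold. Their opinions then stay constant while the rest of the attack varies, so they pass no information to their neighbors, and undirected edges behave like directed ones. The \emph{price} of holding such a voter at the threshold is the reciprocal of an affine function of its neighbors' opinions. Sums of these prices can express polynomial equations.

\section{Related work}

\paragraph{Optimizing resistances in the Friedkin--Johnsen model.}
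Abebe et al.~\cite{ACK22} introduced interventions on resistances, with the mean opinion as the objective. They solve the unbudgeted problem and prove that the $\ell_0$-budgeted problem is NP-hard. Chan and Lee~\cite{CL21} asked whether fractional changes make the mean easier to optimize, and proved that the $\ell_1$-budgeted problem is NP-hard too. Their proof forces the optimal attack to be integral. The median and its Huber relaxation were introduced in~\cite{RST25}, along with inapproximability for the $\ell_0$ budget on directed graphs. Biondi et al.~\cite{BBPC26} recently proved that moving the median by adding edges is NP-hard, and they also use the Huber relaxation as a heuristic. These are the closest results that we know. All of their lower bounds are NP-hardness results.

\paragraph{The existential theory of the reals.}
The class $\ER$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities has a real solution~\cite{SS17}. It contains $\NP$ and is widely believed to be larger. Universality theorems go back to Mn\"ev~\cite{Mne88}; see~\cite{Dat03} for Nash equilibria. Reachability in parametric Markov models is $\ER$-complete~\cite{JKPW21}, but there one parameter may label many transitions. A resistance occurs at a single node, and one budget is the only explicit constraint that couples different resistances.

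We borrow two standard devices. One is to shrink all variables into a tiny range~\cite{AM19,MS21}. The other is to handle strict inequalities by repeated squaring and a separation bound~\cite{SS17,SS24}. Our intermediate objects are sums of linear ratios, whose optimization is a classical NP-hard problem~\cite{Mat96}. We use them only as a tool and prove what we need about them.

\paragraph{Stationary points.}
The class $\CLS$ captures the complexity of gradient descent~\cite{FGHS23}. We reduce from the $\CLS$-complete equilibrium problem of Ghosh and Hollender~\cite{GH24}. As in~\cite{CL21}, the network in that reduction is a small perturbation of a clique.

\section{Proposed framework}

A network $(\alpha,W,s)$ on $n$ nodes consists of resistances $\alpha\in[0,1]^n$, a row-stochastic matrix $W$, and innate opinions $s\in[0,1]^n$, all rational. For an unweighted graph, $(Wx)_u$ is the average of $x$ over the neighbors of $u$. An \emph{attack} is a vector $\alpha'\in[0,1]^n$ for which the equations
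\begin{equation}\label{eq:fj}
x_u=\alpha'_us_u+(1-\alpha'_u)(Wx)_u\qquad\text{for all }u
\end{equation}
have a unique solution, the \emph{equilibrium}. This is the case exactly when every node can reach a node of positive resistance. Each $x_u$ is then a convex combination of innate opinions, and iterating the right-hand side of~\eqref{eq:fj} converges to $x$ from any starting vector.

To avoid ties we take $n$ odd. Let $\hat y_0$ be the median of $x$. For $c>0$, Huber's estimator $\hat y_c$ minimizes $\sum_uH_c(x_u-y)$ over $y$, where the loss $H_c$ has derivative $\psi_c(t)=\max\{-c,\min\{t,c\}\}$. At any zero of $y\mapsto\sum_u\psi_c(x_u-y)$ some summand is unclipped, because $n$ is odd. Hence the minimizer is unique, and
\begin{equation}\label{eq:huber}
\hat y_c-\theta\quad\text{has the same sign as}\quad\sum_u\psi_c(x_u-\theta).
\end{equation}
For $\theta=1/2$ and $c\ge1/2$, no summand is ever truncated, so~\eqref{eq:huber} simply compares the mean with $1/2$.

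\begin{tcolorbox}
\begin{problem}[\textsc{Flipping the Median or Its Huber Estimate}]\label{prob:flip}
Fix $p\in\{0,1\}$ and a rational $c\ge0$. Given a network $(\alpha,W,s)$, a rational budget $k$, and a rational threshold $\theta$, decide whether some attack satisfies $\|\alpha'-\alpha\|_p\le k$ and $\hat y_c\ge\theta$. The \emph{strict} version asks for $\hat y_c>\theta$.
\end{problem}
\end{tcolorbox}

This covers the decision versions of Problems~2 and~3 and of Formulation~1 in~\cite{RST25}. The \emph{cost} of an attack is $\|\alpha'-\alpha\|_1$, and an attack \emph{wins} if $\hat y_c\ge\theta$. We call a network \emph{plain} if its graph is simple, connected, undirected, and unweighted, and all its resistances are $1/2$. For plain networks we always use $\theta=1/2$. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

\subsection{Hardness of Problem~\ref{prob:flip}}

Our main result is the following.

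\begin{theorem}\label{thm:main}
For $p=1$ and every fixed rational $c\in[0,1/2)$, Problem~\ref{prob:flip} and its strict version are $\ER$-complete, even on plain networks.
\end{theorem}

The discrete problem has short certificates, because stooges may be assumed to have resistance $0$ or $1$. A similar observation for the mean appears in~\cite{ACK22}.

\begin{proposition}\label{prop:np}
For $p=0$ and every fixed rational $c\ge0$, Problem~\ref{prob:flip} and its strict version are in $\NP$.
\end{proposition}

Unless $\NP=\ER$, the continuous problem therefore has no polynomial-time reduction to the discrete one. The next result requires no complexity assumption.

\begin{theorem}\label{thm:universal}
Fix a rational $c\in[0,1/2)$. Suppose we are given rational polynomials whose set $Z$ of common zeros in $[-1,1]^d$ is nonempty. In polynomial time we can construct a plain network, a rational number $k$, and nodes $u_1,\dots,u_d$ such that $k$ is the minimum cost of a winning attack and
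\[
\alpha'\longmapsto(4\alpha'_{u_1}-3,\ \dots,\ 4\alpha'_{u_d}-3)
\]
is a homeomorphism from the set of cheapest winning attacks onto $Z$.
\end{theorem}

\begin{corollary}\label{cor:alg}
Fix a rational $c\in[0,1/2)$. For every algebraic number $\zeta\in[1/2,1]$, some plain network has a unique cheapest winning attack, and this attack sets a resistance to $\zeta$. There are also plain networks of size polynomial in $d$ whose unique cheapest winning attack has a rational resistance with denominator at least $2^{2^{d-1}}$.
\end{corollary}

The two theorems follow from two lemmas, which we state next. The remaining proofs are in the appendix.

\subsection{Reciprocal Sums}

Let $K\ge2$ be an integer and let $0<\delta\le1/(4K)$ be rational. A \emph{$K$-bounded reciprocal sum of radius $\delta$} is a function
\[
F(\xi)=\sum_{j=1}^m\sigma_j\Big(\frac1{1+\ell_j(\xi)}-1\Big),\qquad
\ell_j(\xi)=\gamma_j+\sum_{i=1}^d a_{ji}\xi_i,\qquad \xi\in[-\delta,\delta]^d.
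\]
Here $\sigma_j\in\{-1,1\}$, the $a_{ji}$ are integers, and the $\gamma_j$ are rational with $|\gamma_j|\le K\delta$. Each of $d$, $m$, and $\sum_i|a_{ji}|$ is at most $K$. Terms may be repeated.

Such a sum can have a flat valley along a parabola. Consider
\begin{equation}\label{eq:psi}
\begin{aligned}
\Psi(x,y)={}&\frac{64}{1+16x+48y}+\frac{24}{1+9x+18y}+\frac{24}{1+12x}+\frac{24}{1+4x}-\frac{36}{1+6x}-\frac{6}{1+3x}\\
&-\frac{81}{1+15x+36y}-\frac{6}{1+18x+72y}-\frac{6}{1+10x+24y}-\frac{1}{1+7x+12y}.
\end{aligned}
\end{equation}
The numerators add up to zero, so $\Psi$ is a reciprocal sum. We will show that $\Psi$ is $(y-x^2)^2$ times a function that is positive near the origin. This leads to the following lemma.

\begin{lemma}\label{lem:algebra}
There is an absolute constant $\delta_0\in(0,1/4]$ with the following property. Given rational polynomials with common zero set $Z\subseteq[-1,1]^d$, we can compute an integer $K$, polynomial in the input length, and for any rational $0<\delta\le\delta_0/K$ two $K$-bounded reciprocal sums $F_0,F_1$ of radius $\delta$, all in polynomial time, such that:
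\begin{enumerate}
\item[(a)] $F_0\ge0$, and $\xi\mapsto(\xi_1,\dots,\xi_d)/\delta$ is a homeomorphism from the zero set of $F_0$ onto $Z$.
\item[(b)] If $Z\ne\emptyset$, then $F_1$ takes a negative value. If $Z=\emptyset$, then $F_1$ is positive everywhere.
\end{enumerate}
\end{lemma}

\subsection{Network Construction}\label{sec:construction}

The heart of the paper is that the cost of winning an election can equal any reciprocal sum of small radius, up to an affine change. No error term is allowed here, because the gap in Lemma~\ref{lem:algebra}(b) is doubly exponentially small.

\begin{lemma}[Simulation]\label{lem:sim}
Fix a rational $c\in[0,1/2)$. There is a polynomial $N_0$ with the following property. Let $N\ge N_0(K)$ be an integer, and let $F$ be a $K$-bounded reciprocal sum of radius $\delta=1/(4N)$ in $d\ge1$ variables. In time polynomial in $N$ and the length of $F$, we can construct a plain network, a rational $k_0$, and nodes $u_1,\dots,u_d$. They come with a continuous family of attacks $\alpha(\xi)$, $\xi\in[-\delta,\delta]^d$, such that:
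\begin{enumerate}
\item[(a)] The attack $\alpha(\xi)$ wins, costs $k_0+\frac34F(\xi)$, and gives $u_i$ the resistance $\frac34+N\xi_i$. Arbitrarily close to $\alpha(\xi)$ there are attacks with $\hat y_c>1/2$.
\item[(b)] For every winning attack $\alpha'$ of cost at most $k_0$, there is a $\xi$ such that either $\alpha'=\alpha(\xi)$ or $\alpha'$ costs strictly more than $\alpha(\xi)$.
\end{enumerate}
\end{lemma}

We describe the network here and verify it in Appendix~\ref{app:sim}. The equilibrium commutes with affine changes of the opinion scale, so we work in convenient units. The value $x$ stands for the actual opinion $\frac12+c+\kappa x$, where $\kappa=1/4$ if $c=0$ and $\kappa=\min\{c,\frac12-c\}$ otherwise. For $c>0$ we put $\rho=c/\kappa\ge1$. There are three kinds of nodes.

\paragraph{Literals.}
Each variable $\xi_i$ has $K$ positive and $K$ negative \emph{literals}, all with innate opinion $1$. We let $u_i$ be its first positive literal. A \emph{pair} consists of a positive and a negative literal of the same variable.

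\paragraph{Swing voters.}
Each node $v$ in the set $S$ of \emph{swing voters} has a sign $\sigma_v$, a parameter $\beta_v$, an offset $\gamma_v$, and a set $\Gamma_v$ of at most $K$ adjacent literals. Its innate opinion is $-\sigma_v\beta_v$. There are three types.
\begin{center}
\begin{tabular}{llccl}
\toprule
Type & Number of copies & $\sigma_v$ & $\beta_v$ & Price $p_v$, defined in~\eqref{eq:price}\\
\midrule
term voter, $\sigma_j=+1$ & $1$ per term & $+1$ & $3/4$ & $\frac{3}{4(1+L_v)}-\frac12$\\[3pt]
term voter, $\sigma_j=-1$ & $3$ per term & $-1$ & $1/4$ & $\frac12-\frac{1}{4(1-L_v)}$\\[3pt]
guard & $4N$ per pair & $+1$ & $1/2$ & $-\frac{L_v}{2(1+L_v)}$\\
\bottomrule
\end{tabular}
\end{center}
A voter of term $j$ has $\gamma_v=\sigma_j\gamma_j$. For every $i$, its set $\Gamma_v$ contains $|a_{ji}|$ literals of $\xi_i$ whose sign is that of $\sigma_ja_{ji}$. A guard has $\gamma_v=0$, and $\Gamma_v$ is its pair.

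\paragraph{Cliques.}
Each swing voter $v$ has a private clique $C_v$ with $N^2$ nodes and is adjacent to $N-|\Gamma_v|$ of them. Thus $v$ has degree $N$. The \emph{level} $b_v$ of this clique is defined by
\begin{equation}\label{eq:level}
\tfrac34|\Gamma_v|+(N-|\Gamma_v|)\,b_v=N\big(\sigma_v(1-\beta_v)+\gamma_v\big).
\end{equation}
For the three types, $b_v$ is within $O(K/N)$ of $1/4$, $-3/4$, and $1/2$, respectively.

One more clique $C_0$, of level $b_0$, balances the vote. Let $n'$ be the number of nodes outside $C_0$. Write $\bar x_w$ for the level of the clique that contains $w$, and set $\bar x_v=0$ for $v\in S$.
\begin{itemize}
\item If $c=0$, let $b_0=-1$ and $|C_0|=n'-2n_--1$, where $n_-\le3KN^2$ counts the nodes in private cliques of negative level. Then exactly $(n-1)/2$ nodes lie in cliques of negative level.
\item If $c>0$, choose $|C_0|\in\{2n',2n'+1\}$ so that $n$ is odd. Choose $b_0<0$ so that $\sum_w\bar x_w^-=\rho n$, where the sum is over all clique nodes. Then $b_0\in[-\frac32\rho,-\rho]$, since all other levels lie in $[-1,1]$.
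\end{itemize}
In both cases $|C_0|\ge|S|+N^2$ for large $N$, because $|S|\ge4N$. We join each $C_v$ to $C_0$ by one edge, choosing the endpoints so that every clique node has at most one neighbor outside its own clique. The graph is now connected.

Finally, let $\bar y_w$ be the average of $\bar x$ over the neighbors of a clique node $w$. Its innate opinion is $s_w=2\bar x_w-\bar y_w$. Both $s_w$ and $\bar y_w$ are within $O(N^{-2})$ of $\bar x_w$, so changing the resistance of a clique node achieves almost nothing.

\subsection{Stationary Points of the Huber Objective}

The \textsf{Projected Huber} algorithm of~\cite{RST25} does not aim at a global optimum. It searches for a fixed point of a projected gradient step. Call a feasible attack $\alpha'$ \emph{$\varepsilon$-stationary} if $\langle\nabla\hat y_c(\alpha'),\alpha''-\alpha'\rangle\le\varepsilon$ for every feasible $\alpha''$. The fixed points are exactly the $0$-stationary attacks.

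\begin{theorem}\label{thm:cls}
Fix a rational $c>0$. Computing an $\varepsilon$-stationary attack under the budget $\|\alpha'-\alpha\|_1\le1/10$, with $\varepsilon$ given in binary, is $\CLS$-hard. This holds on weighted undirected graphs with self-loops and resistances $1/2$, for instances in which $\hat y_c$ is smooth on the feasible set.
\end{theorem}

\section{Conclusion}

Passing from $k$ stooges to an $\ell_1$ budget moves election sway from $\NP$ to $\ER$-completeness, and smoothing the median with a Huber constant $c<1/2$ does not change this. Cheapest attacks on plain networks are as complicated as solutions of polynomial systems.

Our results concern exact or high-precision computation, so they are consistent with the good empirical performance of gradient methods. Theorem~\ref{thm:main} also relies on finely tuned innate opinions, and it makes no claim about $c\ge1/2$. Does $\ER$-hardness persist when all innate opinions are $0$ or $1$? Does it persist on graphs of bounded degree, or for $\ell_p$ budgets with $1<p<\infty$?

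\appendix

\section{Reciprocal Sums}

We first prove the identity announced after~\eqref{eq:psi}.

\begin{lemma}\label{lem:psi}
There is an $r_0>0$ such that, on $[-r_0,r_0]^2$, we have $\Psi(x,y)=(y-x^2)^2\,G(x,y)$ with $G\ge100$.
\end{lemma}

\begin{proof}
Let $(\lambda_1,\dots,\lambda_4)=(1,-3,3,-1)$, $t_i=i+12x$, and $e=144(y-x^2)$. Then $t_it_j+e=ij+12(i+j)x+144y$. Comparing term by term with~\eqref{eq:psi} gives
\[
\Psi=4\sum_{i<j}\frac{\lambda_i\lambda_j(t_i-t_j)^4}{t_it_j+e}+24\sum_i\frac{\lambda_i}{t_i}.
\]
Put $P_r=\sum_i\lambda_it_i^r$. This is a third finite difference, so $P_0=P_1=P_2=0$ and $P_3=-6$. By the binomial theorem,
\[
M_r:=\sum_{i<j}\frac{\lambda_i\lambda_j(t_i-t_j)^4}{(t_it_j)^r}=\frac12\sum_{h=0}^4(-1)^h\binom4hP_{4-h-r}P_{h-r}.
\]
Hence $M_1=-6P_{-1}$, $M_2=0$, and $M_3=3P_{-1}^2$. We now use $\frac1{q+e}=\frac1q-\frac e{q^2}+\frac{e^2}{q^2(q+e)}$ with $q=t_it_j$. Since $4M_1+24P_{-1}=0$ and $M_2=0$, only the last part survives:
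\[
\Psi=4e^2\sum_{i<j}\frac{\lambda_i\lambda_j(t_i-t_j)^4}{(t_it_j)^2(t_it_j+e)}.
\]
At the origin $P_{-1}=1/4$, and the sum equals $M_3=3/16$. So $G(0,0)=4\cdot144^2\cdot\frac3{16}=15552$, and the claim follows by continuity.
\end{proof}

For linear equations we use the reciprocal sum $\Lambda(t)=\frac1{1+t}+\frac1{1-t}-2$. It satisfies $2t^2\le\Lambda(t)\le3t^2$ for $|t|\le1/2$.

\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
\emph{Normal form.} We first replace the given polynomials by a system over $[-1,1]$ whose equations have the forms
\[
X_i=r\ \ (r\in\mathbb{Q},\ |r|\le1),\qquad X_i+X_j=X_k,\qquad X_i^2=X_j.
\]
Scale each polynomial so that the absolute values of its coefficients sum to at most $1$. Evaluate it monomial by monomial, with a new variable for each intermediate value, and set the result to $0$. Halving and subtraction are expressed by addition equations, and products by $XY=(\frac X2+\frac Y2)^2-(\frac X2-\frac Y2)^2$. All intermediate values lie in $[-1,1]$ and are polynomials in the original variables. So projection onto the first $d$ coordinates is a homeomorphism from the solutions of the new system onto $Z$.

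\emph{Part (a).} For each variable $X_i$ of the system take two variables $\xi_i,\eta_i\in[-\delta,\delta]$, and put $X_i=\xi_i/\delta$. Define
\[
F_0=\sum_i\Psi(\xi_i,\eta_i)+\sum_{X_i=r}\Lambda(\xi_i-\delta r)+\sum_{X_i+X_j=X_k}\Lambda(\xi_i+\xi_j-\xi_k)+\sum_{X_i^2=X_j}\Psi(\xi_j+\delta,\ \eta_j+2\eta_i+\delta^2).
\]
All arguments are at most $4\delta$ in absolute value. With $\delta_0=\min\{r_0,\frac12\}/4$, every summand is therefore nonnegative. Write $e_i=\eta_i-\xi_i^2$. For an equation $X_i^2=X_j$ we have
\[
e':=(\eta_j+2\eta_i+\delta^2)-(\xi_j+\delta)^2=e_j+2e_i+2\delta^2(X_i^2-X_j).
\]
So one of $|e'|,|e_i|,|e_j|$ is at least $\frac12\delta^2|X_i^2-X_j|$. Let $\mathrm{res}(X)$ be the largest absolute violation of an equation at $X$. Lemma~\ref{lem:psi} and the bound on $\Lambda$ give
\begin{equation}\label{eq:res}
F_0\ge\delta^4\,\mathrm{res}(X)^2.
\end{equation}
Moreover, $F_0=0$ exactly when $X$ solves the system and $\eta_i=\xi_i^2$ for all $i$. This proves~(a).

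\emph{Part (b).} We use the following consequence of~\cite[Theorem~1]{JPT13}. If a rational polynomial of degree at most four and encoding length $B$ is positive on the cube, then its minimum there is at least $2^{-2^{\mathrm{poly}(B)}}$. Apply this to the sum of the squared violations. We obtain a polynomially bounded integer $L\ge0$, independent of $\delta$, such that $Z=\emptyset$ implies $\mathrm{res}(X)\ge2^{-2^L}$ on the whole cube.

Let $T=L+3$, add variables $\zeta_1,\dots,\zeta_T\in[-\delta,\delta]$, put $\zeta_0=\delta$, and define
\[
F_1=F_0+\sum_{t=1}^T\Psi(\zeta_{t-1},\zeta_t)-\Lambda(\zeta_T).
\]
If $Z\ne\emptyset$, a zero of $F_0$ together with $\zeta_t=\delta^{2^t}$ makes $F_1$ negative.

Suppose that $Z=\emptyset$, and let $h=\max_t|\zeta_t-\zeta_{t-1}^2|$. Since $2\delta\le1/2$,
\[
|\zeta_t-\delta^{2^t}|\le h+\tfrac12|\zeta_{t-1}-\delta^{2^{t-1}}|.
\]
Hence $|\zeta_T|\le\delta^{2^T}+2h$, and $\Lambda(\zeta_T)\le6\delta^{2^{T+1}}+24h^2$. The new $\Psi$-terms contribute at least $100h^2$. With~\eqref{eq:res} and $\delta\le1/2$, we get
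\[
F_1\ge\delta^42^{-2^{L+1}}-6\delta^{2^{L+4}}\ge\delta^4\big(2^{-2^{L+1}}-96\cdot2^{-2^{L+4}}\big)>0.
\]

In both sums, the number of variables and terms is polynomial and independent of $\delta$. Every affine form has integer coefficients of total size $O(1)$ and an offset of size $O(\delta)$. So a suitable $K$ can be fixed before $\delta$.
\end{proof}

\section{Proof of the Simulation Lemma}\label{app:sim}

Throughout, $\omega$ denotes a quantity of the form $(CK)^C/N$, where $C$ depends only on $c$ and may change from line to line. We choose the polynomial $N_0$ so that each of the finitely many occurrences of $\omega$ is at most $1/(100K)$, and so that the estimates in Section~\ref{sec:construction} hold. The network has $O(K^3N^3)$ nodes, and its innate opinions have polynomial length.

\subsection{The equilibrium equations}

If $c=0$, all innate opinions lie in $[-2,1]$. If $c>0$, they lie in $[-2\rho,1]$. In both cases the actual innate opinions lie in $[0,1]$.

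For $c=0$, an attack wins if and only if at most $(n-1)/2$ equilibrium opinions are negative. For $c>0$, every equilibrium opinion is at least $-2\rho$, so $\psi_c(c+\kappa x_u)=c-\kappa x_u^-$. By~\eqref{eq:huber},
\begin{equation}\label{eq:win}
\hat y_c-\tfrac12\quad\text{has the same sign as}\quad\rho n-\sum_ux_u^-.
\end{equation}

Fix an attack $\alpha'$ with equilibrium $x$. For a literal $u$, let $\tau_u=\alpha'_u-\frac34\in[-\frac34,\frac14]$. For a swing voter $v$, define its \emph{input} $L_v$, its \emph{effort} $z_v$, and its \emph{price} $p_v$ by
\begin{equation}\label{eq:price}
L_v=\gamma_v+\frac1N\sum_{u\in\Gamma_v}\tau_u,\qquad
z_v=\sigma_v\Big(\frac12-\alpha'_v\Big),\qquad
p_v=\sigma_v\Big(\frac{\beta_v}{1+\sigma_vL_v}-\frac12\Big).
\end{equation}
Since $|L_v|\le K/N$, term voters have $|p_v-\frac14|\le\omega$, and guards have $|p_v|\le|L_v|$.

Let $\Delta_w=x_w-\bar x_w$ for clique nodes and swing voters. In particular, $\Delta_v=x_v$ for $v\in S$. At a clique node $w$, equation~\eqref{eq:fj} and $\bar x_w=\frac12(s_w+\bar y_w)$ give
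\begin{equation}\label{eq:clique}
\Delta_w=(\alpha'_w-\tfrac12)(s_w-\bar y_w)+(1-\alpha'_w)(W\Delta)_w.
\end{equation}
At a literal, $x_u=\alpha'_u+(1-\alpha'_u)(Wx)_u$. By~\eqref{eq:level}, a swing voter therefore sees the average $(Wx)_v=\sigma_v(1-\beta_v)+L_v+e_v$, where
\[
e_v=\frac1N\Big(\sum_{u\in\Gamma_v}(1-\alpha'_u)(Wx)_u+\sum_{w\in C_v,\ w\sim v}\Delta_w\Big).
\]
Substituting this into~\eqref{eq:fj}, with $s_v=-\sigma_v\beta_v$ and $1-\alpha'_v=\frac12+\sigma_vz_v$, yields
\begin{equation}\label{eq:swing}
x_v=(1+\sigma_vL_v)(z_v-p_v)+(1-\alpha'_v)e_v.
\end{equation}

\subsection{The intended attacks: part (a)}

Define $\alpha(\xi)$ as follows. Clique nodes keep resistance $1/2$. The positive and negative literals of $\xi_i$ get $\tau_u=N\xi_i$ and $\tau_u=-N\xi_i$, respectively. Every swing voter gets $z_v=p_v$.

All neighbors of a literal are swing voters. Hence the vector with $x_v=0$ on $S$, $x_w=\bar x_w$ on the cliques, and $x_u=\alpha(\xi)_u\ge\frac12$ on the literals has $e_v=0$ and satisfies all the equations above. It is therefore the equilibrium. By the choice of $C_0$, it has $\hat y_c=1/2$.

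The literals cost $\sum_u(\frac14+\tau_u)=dK/2$. The guards have $L_v=0$ and cost nothing. A voter of term $j$ has $\sigma_vL_v=\ell_j(\xi)$. So the voters of a positive term and of a negative term cost, respectively,
\[
\frac14+\frac34\Big(\frac1{1+\ell_j(\xi)}-1\Big)
\qquad\text{and}\qquad
\frac34-\frac34\Big(\frac1{1+\ell_j(\xi)}-1\Big).
\]
Let $m_+$ and $m_-$ count the positive and negative terms. The total cost is $k_0+\frac34F(\xi)$, where
\[
k_0=\tfrac12dK+\tfrac14m_++\tfrac34m_-\le2K^2.
\]

Now increase every effort $z_v$ by an arbitrarily small amount, and run the dynamics from the old equilibrium. The first step raises every swing voter and leaves all other nodes fixed. By monotonicity, the new equilibrium is at least the old one, and it is strictly larger on $S$. The strict increase spreads to all clique nodes, since they have resistance $1/2$. For $c=0$, there are now $(n+1)/2$ positive opinions. For $c>0$, the sum $\sum_ux_u^-$ has dropped below $\rho n$. In both cases $\hat y_c>1/2$.

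\subsection{All other attacks: part (b)}

Let $\alpha'$ be a winning attack of cost at most $k_0$. For a pair $\{u,u'\}$, write $g_{uu'}=\tau_u+\tau_{u'}$. We measure the deviation of $\alpha'$ from the intended form by $\Phi=E+R+D$, where
\[
E=\sum_{w\text{ in a clique}}|\alpha'_w-\tfrac12|,\qquad
R=\sum_{v\in S}|z_v-p_v^+|,\qquad
D=\sum_{\text{pairs}}|g_{uu'}|+\sum_{\text{literals}}(\tau_u+\tfrac14)^-.
\]
Each pair has $4N$ guards with $L_v=g_{uu'}/N$, so
\begin{equation}\label{eq:guards}
\sum_{v\text{ a guard}}|p_v|\le4D.
\end{equation}
We have $E\le k_0$, $D=O(K^3)$, and $R\le k_0+3K+4D$. Hence $\Phi=O(K^3)$, independently of $N$.

\paragraph{Step 1: the error terms are small relative to $\Phi$.}
Let $\Delta_C$ be the sum of $|\Delta_w|$ over all clique nodes, and let $x_S=\sum_{v\in S}|x_v|$. Take absolute values in~\eqref{eq:clique} and sum over all clique nodes. The first terms contribute $O(E/N^2)$.

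In the remaining terms, $|\Delta_{w'}|$ appears with total coefficient $\sum_w(1-\alpha'_w)/\deg(w)$, where $w$ ranges over the clique nodes adjacent to $w'$. If $w'$ is a clique node, this coefficient is at most $\frac12+\frac{E+1}{N^2-1}\le\frac23$. If $w'\in S$, it is at most $\frac N{N^2-1}\le\frac2N$. Therefore
\[
\Delta_C\le\omega(E+x_S).
\]
Every swing voter is adjacent to at most $K$ literals, so $\sum_{u\text{ a literal}}\deg(u)\,|(Wx)_u|\le Kx_S$. Thus
\[
\sum_{v\in S}|e_v|\le\frac{Kx_S+\Delta_C}{N}\le\omega(E+x_S).
\]
Only guards can have a negative price, so~\eqref{eq:guards} gives $\sum_v|z_v-p_v|\le R+4D$. Summing~\eqref{eq:swing} in absolute value, we obtain $x_S\le2(R+4D)+\omega(E+x_S)$. Hence $x_S\le9\Phi$, and
\begin{equation}\label{eq:errors}
\Delta_C+\sum_{v\in S}|e_v|\le\omega\Phi.
\end{equation}

\paragraph{Step 2: the attack nearly pays every price.}
We claim that $\sum_{v\in S}x_v^-\le\Delta_C$.

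Suppose that $c=0$. By~\eqref{eq:errors} and $\Phi=O(K^3)$, we have $\Delta_C\le\omega$. So the $(n-1)/2$ nodes in cliques of negative level remain negative. Since the attack wins, no swing voter is negative.

Suppose that $c>0$. Summing over clique nodes $w$, we get from~\eqref{eq:win} that
\[
\sum_{v\in S}x_v^-\le\rho n-\sum_wx_w^-=\sum_w(\bar x_w^--x_w^-)\le\Delta_C.
\]
This proves the claim.

By~\eqref{eq:swing} and~\eqref{eq:errors}, it follows that $\sum_v(z_v-p_v)^-\le2\sum_v(x_v^-+|e_v|)\le\omega\Phi$. For all reals $z$ and $p$,
\[
|z|\ge p^++|z-p^+|-2(z-p)^-.
\]
Indeed, if $p\le0$ then $|z-p^+|=|z|$, and if $p>0$ then the right-hand side equals $z$. So the cost spent on swing voters is
\begin{equation}\label{eq:cost1}
\sum_{v\in S}|z_v|\ge\sum_{v\in S}p_v^++R-\omega\Phi.
\end{equation}

\paragraph{Step 3: inconsistent literals are expensive.}
A literal costs $|\tau_u+\frac14|=\tau_u+\frac14+2(\tau_u+\frac14)^-$, and it lies in exactly $K$ pairs. Together the literals cost
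\[
\frac{dK}2+\frac1K\sum_{\text{pairs}}g_{uu'}+2\sum_{\text{literals}}(\tau_u+\tfrac14)^-.
\]
A guard has $p_v^+\ge L_v^-/2$, so the guards of a pair have $\sum p_v^+\ge2g_{uu'}^-$. Since $g/K+2g^-\ge|g|/K$ for every real $g$,
\begin{equation}\label{eq:cost2}
\sum_{\text{literals}}|\alpha'_u-\tfrac12|+\sum_{v\text{ a guard}}p_v^+\ge\frac{dK}2+\frac DK.
\end{equation}

\paragraph{Step 4: decoding.}
Define $\xi\in[-\delta,\delta]^d$ by $N\xi_i=\max\{\tau_{u_i},-\frac14\}$. Every literal of $\xi_i$ is linked to $u_i$ through at most two pairs. So $\tau_u$ is within $D$ of $N\xi_i$ for a positive literal, and within $D$ of $-N\xi_i$ for a negative one.

A voter of term $j$ therefore has $|\sigma_vL_v-\ell_j(\xi)|\le KD/N$. There are at most $3K$ term voters, and their prices are positive and $2$-Lipschitz in $L_v$. Comparing with the cost computed in part~(a),
\begin{equation}\label{eq:cost3}
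\sum_{v\text{ a term voter}}p_v^+\ge k_0-\frac{dK}2+\frac34F(\xi)-\omega D.
\end{equation}
We add~\eqref{eq:cost1}, \eqref{eq:cost2}, \eqref{eq:cost3}, and the cost $E$ of the clique nodes. This gives
\[
\|\alpha'-\alpha\|_1\ \ge\ k_0+\frac34F(\xi)+E+R+\frac DK-\omega\Phi\ \ge\ k_0+\frac34F(\xi)+\frac{\Phi}{2K}.
\]
If $\Phi>0$, then $\alpha'$ costs strictly more than $\alpha(\xi)$. If $\Phi=0$, then $D=0$ determines the literals, $R=0$ determines the swing voters, and $E=0$ determines the cliques, so $\alpha'=\alpha(\xi)$. \qed

\section{Hardness and Universality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For membership, we quantify over $\alpha'$, the inverse of $I-(I-\mathrm{Diag}(\alpha'))W$, the equilibrium $x$, and the values $|\alpha'_u-\alpha_u|$. For $c>0$ we also quantify over the clipped values in~\eqref{eq:huber}. For $c=0$ we use $0/1$ variables that mark a winning majority. All conditions are Boolean combinations of polynomial equations and inequalities.

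For hardness we use the following theorem of~\cite{AAM22}: it is $\ER$-complete to decide whether a system of equations of the forms $X=1$, $X+Y=Y'$, and $XY=1$ has a solution with all variables in $[\frac12,2]$. An affine change of variables turns this into the question whether a given zero set $Z\subseteq[-1,1]^d$ is nonempty. Compute $K$ by Lemma~\ref{lem:algebra}, and choose a polynomially bounded integer $N\ge\max\{N_0(K),K/\delta_0\}$. Apply Lemma~\ref{lem:sim} to $F_1$ with $\delta=1/(4N)$, and set the budget to $k_0$.

If $Z\ne\emptyset$, then some $\alpha(\xi)$ costs less than $k_0$. By Lemma~\ref{lem:sim}(a), a nearby attack within the budget has $\hat y_c>1/2$.

If $Z=\emptyset$, then every $\alpha(\xi)$ costs more than $k_0$. By Lemma~\ref{lem:sim}(b), no attack within the budget has $\hat y_c\ge1/2$. The same reduction thus works for both versions of the problem.
\end{proof}

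\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Choose $N$ as above, apply Lemma~\ref{lem:sim} to $F_0$, and let $k=k_0$. Since $F_0\ge0$, the winning attacks of cost at most $k_0$ are exactly the $\alpha(\xi)$ with $F_0(\xi)=0$. They exist and cost exactly $k_0$. The map $\xi\mapsto\alpha(\xi)$ is a homeomorphism onto its image, because $4\alpha(\xi)_{u_i}-3=\xi_i/\delta$ for every variable. The claim follows from Lemma~\ref{lem:algebra}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Let $f$ be the minimal polynomial of $4\zeta-3$. Choose rationals $a$ and $b>0$ such that $4\zeta-3$ is the only root of $f$ in $[a-b,a+b]$. The equations $f(X_1)=0$ and $X_1=a+bX_2$ have exactly one solution in $[-1,1]^2$, and Theorem~\ref{thm:universal} applies. For the second claim, use the equations $X_1=\frac12$ and $X_{i+1}=X_i^2$ for $i<d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
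Let $\alpha'$ be an attack with equilibrium $x$. For each stooge $u$, put $\alpha''_u=1$ if $s_u\ge(Wx)_u$, and $\alpha''_u=0$ otherwise. Keep all other resistances.

We first check that $\alpha''$ is an attack. If not, then $\alpha''$ vanishes on a nonempty set $U$ with no outgoing edges. Each $u\in U$ has $\alpha'_u=0$ or $s_u<(Wx)_u$. So $x_u\le(Wx)_u$, with equality only if $\alpha'_u=0$. The maximizers of $x$ in $U$ then form a set with no outgoing edges on which $\alpha'$ vanishes. This is impossible, since $\alpha'$ is an attack.

One step of the dynamics for $\alpha''$ does not decrease any coordinate of $x$. By monotonicity, the equilibrium for $\alpha''$ is at least $x$, and so $\hat y_c$ does not decrease. The vector $\alpha''$ has no new stooges and has polynomial length. It can be verified by solving one rational linear system.
\end{proof}

\section{Stationary Points}

\begin{proof}[Proof of Theorem~\ref{thm:cls}]
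Ghosh and Hollender~\cite[Theorem~1]{GH24} prove that the following problem is $\CLS$-complete. Given a symmetric rational matrix $P\in[0,1]^{d\times d}$ and $\varepsilon_0>0$ in binary, find a probability vector $\pi$ with $\max_u(P\pi)_u-\pi^\top P\pi\le\varepsilon_0$.

\emph{The network.} Let $n=4d+1$ and $\eta=1/(4n)$, and call the first $d$ nodes \emph{active}. Let $B$ be the $n\times d$ matrix whose first $d$ rows form the identity and whose other entries equal $-1/(n-d)$. Put $Q=BPB^\top$ and $b=B\one$. Then $Q\one=0$, $\one^\top b=0$, and $|Q_{uv}|\le1$. Also $b_u=1$ on active nodes, and $|b_u|\le1/3$ elsewhere. With $J$ the all-ones matrix, define
\[
H=\tfrac2nJ-\eta Q,\qquad W=\tfrac1nJ-\eta Q\,(I-\tfrac\eta2Q)^{-1},\qquad s=(I+\tfrac\eta2Q)^{-1}b.
\]
The geometric series shows that $|W_{uv}-\frac1n|\le\frac2{7n}$ and $\|s\|_\infty\le\frac87$. So $W$ is symmetric, positive, and stochastic. Checking separately on $\one$ and on $\one^\perp$ gives
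\[
W(I-\tfrac12W)^{-1}=H,\qquad(I-\tfrac12H)s=b.
\]
The actual innate opinions are $\frac12+\kappa s_u$, where now $\kappa=\min\{c,1\}/4$. They lie in $[0,1]$ and span an interval shorter than $c$. Hence $\hat y_c$ equals the mean under every attack.

\emph{The gradient.} Write $z=\alpha'-\frac12\one$ and $Z=\mathrm{Diag}(z)$. Let $x$ be the equilibrium for the innate opinions $s$, and let $g=s-Wx$. Then $x=(I-\frac12W)^{-1}(\frac12s+Zg)$, so $g=b-HZg$. It follows that $\hat y_c=\frac12+\frac{2\kappa}nf(z)$, where $f(z)=\one^\top Z(I+HZ)^{-1}b$. Since $H$ is symmetric,
\[
\partial_uf=h_ug_u,\qquad g=(I+HZ)^{-1}b,\qquad h=(I+HZ)^{-1}\one.
\]
We have $|H_{uv}|\le\frac12$ and $\|z\|_1\le k=\frac1{10}$. So $\|g-b\|_\infty$ and $\|h-\one\|_\infty$ are at most $\frac1{19}$, and $\nabla f$ is $O(1)$-Lipschitz from $\ell_1$ to $\ell_\infty$. In particular, $\partial_uf\ge0.89$ on active nodes, and $|\partial_uf|\le\frac12$ elsewhere.

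\emph{Decoding.} An $\varepsilon$-stationary attack satisfies
\[
\mathrm{gap}(z):=k\|\nabla f\|_\infty-\langle\nabla f,z\rangle\le\varepsilon_1:=\frac{\varepsilon n}{2\kappa}.
\]
With $\mu=\|\nabla f\|_\infty$, the gap is the sum of the nonnegative terms $\mu(k-\|z\|_1)$ and $\mu|z_u|-z_u\partial_uf$. Hence the unspent budget, the mass on inactive nodes, and the negative mass on active nodes total at most $3\varepsilon_1$. Delete the latter two, and add mass to node $1$ until $\|z\|_1=k$. By Lipschitz continuity, the new vector $z$ has gap $O(\varepsilon_1)$. From now on, $g$ and $h$ refer to this vector.

Since $z$ is supported on the active nodes, where $b=\one$, we have $h=g$ on these nodes. Put $t=Zg$, $T=\one^\top t\ge0.09$, and $\pi=t/T$. We view $\pi$ as a probability vector on the active nodes. On these nodes,
\[
g_u=1-\tfrac{2T}n+\eta T\,(P\pi)_u.
\]
Let $\hat g$ be the largest of these values. Then
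\[
\mathrm{gap}(z)=\sum_uz_u(\hat g^2-g_u^2)\ \ge\ \sum_ut_u(\hat g-g_u)=\eta T^2\Big(\max_u(P\pi)_u-\pi^\top P\pi\Big).
\]
So $\pi$ solves the instance with error $O(\varepsilon n^2/\kappa)$. It suffices to take $\varepsilon$ to be a small constant multiple of $\kappa\varepsilon_0/n^2$.
\end{proof}

\end{document}
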